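# Counting Lexicographic Derivatives of Nonlinear Programs: A Halving Law and Sharp Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Under LICQ and the strong second-order sufficient condition, Stechlinski, Jäschke and Barton compute a lexicographic derivative of the solution of a parametric NLP from a sequence of quadratic programs. This article asks how many different derivatives the sequence can return, and how much each quadratic program decides. It is shown that, for any choice of directions, every quadratic program that changes the index sets discards at least half of the remaining candidates. Consequently, a solution whose directional derivative is nonlinear in $\rho$ independent directions has at least $2^\rho$ lexicographic derivatives. A general piecewise differentiable function may have only $\rho+1$.

The count is then extended to the setting of Ralph and Dempe (MFCQ, CRCQ and the general strong second-order condition). Let $\delta$ be the rank gained by the active constraint Jacobian when the parameter columns are appended. If the multiplier is unique and $\delta<\rho$, the least possible count is exactly $(\delta+2)2^{\rho-\delta-1}$. With nonunique multipliers, the count is at least $2^{(\rho-1)/2}$ when $\delta=1$, with sharp exponential rate, and it can be linear in $\rho$ when $\delta=2$. The proofs use the geometry of piecewise isometries.

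*Keywords:* Sensitivity analysis, Lexicographic derivatives, B-subdifferential, Parametric optimization, Piecewise isometries.

*2020 MSC:* 49J52, 90C31, 52B05.

## 1. Introduction

This article concerns the parametric nonlinear program (NLP)

$$
\min_{x}\ f(p,x)\quad\text{s.t.}\quad g_i(p,x)\le 0\ \ (i\in\mathcal G),\qquad h_i(p,x)=0\ \ (i\in\mathcal H). \tag{1}
$$

The index sets are finite and disjoint, the data are $C^2$ near $(p^0,x^0)\in\mathbb R^{n_p}\times\mathbb R^{n_x}$, and $x^0$ is a KKT point for $p=p^0$. When perturbations change the active set, the local solution $\tilde x$ may have several generalized derivatives at $p^0$. The aim here is to count them.

Building on Ralph and Dempe [2] and Scholtes [3], Stechlinski, Jäschke and Barton [1] compute a lexicographic (L-)derivative [4, 5] of $\tilde x$. An equivalent equation system appears in [6], and [7] surveys the area. The algorithm of [1] takes a list of directions and solves one quadratic program (QP) for each. Its output depends on the list, and each QP restricts the set of outputs that remain possible. How large must this set be at the start, and how quickly must it shrink?

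Let $\mathcal A$ index the active inequalities at $(p^0,x^0)$, and let $c$ stack these constraints and the equalities. Write $C_x$ and $C_p$ for the partial Jacobians of $c$ at that point. Let $M$ be the set of multipliers $\nu$, so that $\nabla_xf+C_x^{\mathrm T}\nu=0$ and $\nu_{\mathcal A}\ge0$. For $\nu\in M$, split $\mathcal A$ into $\mathcal A^+(\nu)$, where $\nu_i>0$, and $\mathcal A^0(\nu)$, where $\nu_i=0$. Let $H_\nu$ and $G_\nu$ be the $xx$- and $xp$-Hessians of the Lagrangian.

*Assumption (RD)* consists of three conditions:

- the Mangasarian–Fromovitz constraint qualification (MFCQ);
- the constant rank constraint qualification (CRCQ): every subfamily of the gradients $\nabla_xc_i$ has constant rank near $(p^0,x^0)$;
- for every $\nu\in M$, the strong second-order sufficient condition (SSOSC): $H_\nu$ is positive definite on the null space of the rows of $C_x$ indexed by $\mathcal A^+(\nu)\cup\mathcal H$.

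The hypotheses of [1], namely SSOSC and linear independence of the rows of $C_x$ (LICQ), are a special case. The following result is from [2]; see also [1, Remark 3.5].

**Theorem 1.1.** Under (RD), the local solution $\tilde x$ is piecewise differentiable ($PC^1$) near $p^0$, and $z:=\tilde x'(p^0;\cdot)$ is piecewise linear. If $\nu$ maximizes $\nu^{\mathrm T}C_pd$ over $M$, then $z(d)$ is the unique solution of

$$
\begin{aligned}
QP(\nu;d):\quad \min_\zeta\ \ &\tfrac12\zeta^{\mathrm T}H_\nu\zeta+\zeta^{\mathrm T}G_\nu d\\
\text{s.t.}\ \ &(C_x\zeta+C_pd)_i\le0,\quad i\in\mathcal A^0(\nu),\\
&(C_x\zeta+C_pd)_i=0,\quad i\in\mathcal A^+(\nu)\cup\mathcal H.
\end{aligned} \tag{2}
$$

The set $\partial_{\mathrm L}\tilde x(p^0)$ of L-derivatives consists of the matrices of the linear pieces of $z$. It is contained in the B-subdifferential $\partial_{\mathrm B}\tilde x(p^0)$. Let $U$ be the subspace on which all L-derivatives agree, and put

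$$
N:=|\partial_{\mathrm L}\tilde x(p^0)|,\qquad \rho:=n_p-\dim U .
$$

Thus $\rho$ is the number of independent directions in which $z$ is nonlinear. Put also

$$
W:=\{d: C_pd\in\operatorname{range}C_x\},\qquad \delta:=n_p-\dim W=\operatorname{rank}[C_x\ \ C_p]-\operatorname{rank}C_x .
$$

One has $\delta=0$ under LICQ, and also whenever the constraints do not depend on $p$.

**Example 1.2.** The program

$$
\min_{x\ge0}\ x_1^2+x_2^2+x_3^2+x_1x_2+x_2x_3-p_2x_1-(p_1+p_2)x_2-2p_1x_3
$$

satisfies LICQ and SSOSC at the origin. The rays through $(1,0)$, $(1,4)$, $(-1,2)$, $(-1,0)$ and $(0,-1)$ bound five sectors. On these, in order, the solution is

$$
\left(\tfrac{p_2}4,\tfrac{p_2}2,p_1-\tfrac{p_2}4\right),\quad \left(\tfrac{p_2-p_1}3,\tfrac{2p_1+p_2}3,0\right),\quad \left(\tfrac{p_2}2,0,0\right),\quad (0,0,0),\quad (0,0,p_1).
$$

Hence $\rho=2$ and $N=5$. The direction $(1,0)$ leaves two candidates, and a second direction $(0,1)$ leaves one.

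For a general $PC^1$ function, each direction may remove just one candidate. This happens for $\min(0,p_1,\dots,p_\rho)$, which has only $\rho+1$ L-derivatives. Theorem 3.3 shows that, under (RD) with $\delta=0$, a direction removes either no candidates or at least half of them. Theorem 3.7 bounds $N$ when $\delta>0$. Table 1 collects the bounds.

| Hypotheses besides (RD) | Lower bound on $N$ | Sharpness |
|---|---|---|
| $\delta=0$, e.g. LICQ | $2^\rho$ | attained for every $\rho$ |
| unique multiplier, $\delta<\rho$ | $(\delta+2)\,2^{\rho-\delta-1}$ | attained for every such $\rho,\delta$ |
| $\delta=1$ | $2^{(\rho-1)/2}$ | within a factor $4$ for odd $\rho\ge3$ |
| $\delta=2$ | $\rho+1$ (elementary) | $N=5\rho-10$ occurs for every $\rho\ge5$ |

*Table 1: Lower bounds on the number of L-derivatives.*

Classical results on parametric programs exhibit particular instances with exponentially many pieces [8, 9], whereas the bounds above hold for every instance. The closest count of generalized derivatives is that of Dussault, Gilbert and Plaquevent-Jourdain [10], for the componentwise minimum of two affine maps. There the pieces correspond to the chambers of a central hyperplane arrangement, and the bound $2^\rho$ follows by selecting $\rho$ independent hyperplanes. Example 1.2, with its odd number of pieces, shows that the pieces of an NLP solution need not form such an arrangement.

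The geometric tool is the notion of a folding, studied by Lawrence and Spingarn [11, 12] and, with larger target spaces, by Dacorogna, Marcellini and Paolini [13]. For $\rho=2$, the bound $2^\rho$ corresponds to the familiar fact that a rigid origami vertex needs four creases; see [14]. Its combinatorial relatives are the lower bounds for polytopes without triangular faces [15] and for flag simplicial complexes [16]. The argument below needs neither a polytope nor a simplicial complex. The halving law and the bounds for $\delta>0$ appear to be new.

## 2. Background: Piecewise Affine Maps and Foldings

A continuous map $\phi:\mathbb R^q\to\mathbb R^n$ is *piecewise affine* if it agrees at each point with one of finitely many affine maps. It is *piecewise linear* if these maps are linear. A *piece* is an affine map that agrees with $\phi$ on a nonempty open set, and its *cell* is the set of all points where they agree. Let $\mathcal J(\phi)$ be the set of linear parts of the pieces, and define

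$$
U(\phi):=\{v: Jv=J'v\ \text{ for all }J,J'\in\mathcal J(\phi)\},\qquad \rho(\phi):=q-\dim U(\phi),\qquad \phi_y:=\phi'(y;\cdot).
$$

There is a finite hyperplane arrangement on each chamber of which $\phi$ is affine. The arrangement can be taken central if $\phi$ is piecewise linear. The following standard facts are consequences; see [3, Chapter 2] for background.

**(P1)** The map $\phi_y$ is piecewise linear, and $\phi(y+v)=\phi(y)+\phi_y(v)$ for small $v$. For $y'$ near $y$,
$$\mathcal J(\phi_{y'})\subset\mathcal J(\phi_y)\subset\mathcal J(\phi).$$
If $y$ is in the relative interior of a face of the arrangement, then $U(\phi_y)$ contains the direction space of that face. In particular, $y\in U(\phi_y)$ if $\phi$ is piecewise linear.

**(P2)** One has $v\in U(\phi)$ if and only if there is $w$ with $\phi(y+sv)=\phi(y)+sw$ for all $y$ and all $s\in\mathbb R$. In that case $w=Jv$ for every $J\in\mathcal J(\phi)$.

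**(P3)** Every piece of the restriction of $\phi$ to an affine subspace is the restriction of a piece of $\phi$.

**(P4)** One has $|\mathcal J(\phi)|\ge\rho(\phi)+1$. Indeed, the matrices on adjacent chambers differ by rank at most one. So $\mathcal J(\phi)$ can be listed in such a way that each new member lowers the dimension of the subspace of agreement by at most one.

Given directions $p_{(1)},p_{(2)},\dots$, lexicographic differentiation forms the maps

$$
z_{(1)}:=z,\qquad z_{(j+1)}:=z_{(j)}'(p_{(j)};\cdot).
$$

Once the directions span $\mathbb R^{n_p}$, the resulting map is linear, and its matrix is an L-derivative. The identity $\partial_{\mathrm L}\tilde x(p^0)=\mathcal J(z)$ is recorded in [1, Eq. (7)]. Applied to $z_{(j+1)}$, it shows that

$$
\mathcal J_j:=\mathcal J(z_{(j+1)})
$$

is the set of L-derivatives that can be reached by appending directions to $p_{(1)},\dots,p_{(j)}$. These are the *candidates* after step $j$. Put $U_j:=U(z_{(j+1)})$ and $\rho_j:=\rho(z_{(j+1)})$.

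Under LICQ and SSOSC, the proof of [1, Theorem 3.1] identifies $z_{(j)}$ with the solution map of a program $QP_{(j)}$, where $QP_{(1)}$ is (2). To obtain $QP_{(j+1)}$, one solves $QP_{(j)}$ at $p_{(j)}$, deletes the slack inequalities, and turns those with positive multipliers into equalities.

**Definition 2.1.** A piecewise affine map $\phi$ is a *folding* if $J^{\mathrm T}J=I$ for all $J\in\mathcal J(\phi)$. It is a *generalized folding* if there are an injective matrix $R$ and a matrix $S$ such that $\Gamma:=(RJ+S)^{\mathrm T}(RJ+S)$ is the same for all $J\in\mathcal J(\phi)$.

By (P1) and (P3), the class of generalized foldings is closed under $\phi\mapsto\phi_y$ and under restriction to affine subspaces. Given $R$ and $S$, choose $\alpha>0$ and $\Theta$ with $\Theta^{\mathrm T}\Theta=\alpha^2I-\Gamma$. Then

$$
y\mapsto\alpha^{-1}\big(R\phi(y)+Sy,\ \Theta y\big)
$$

is a folding. Its pieces correspond bijectively to those of $\phi$ and have the same cells. Two of its linear parts agree on a vector exactly when the corresponding linear parts of $\phi$ do. It therefore suffices to treat foldings when proving statements about cells and counts.

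The convexity assertion in the next lemma goes back to [11, 12] for $q=n$.

**Lemma 2.2.** Let $\phi$ be a generalized folding.

(a) If $\phi$ is affine along some line with direction $v$, then $v\in U(\phi)$.

(b) Every cell is a full-dimensional convex polyhedron with lineality space $U(\phi)$.

(c) The set $\mathcal J(\phi_y)$ consists of the linear parts of the pieces whose cells contain $y$. If $y$ is in the relative interior of a face $\sigma$ of a cell, then $U(\phi_y)$ is the direction space of $\sigma$.

*Proof.* Assume that $\phi$ is a folding. It is then nonexpansive.

(a) Suppose $\phi(y_0+sv)=\phi(y_0)+sw$ for all $s$. By (P3), $\|w\|=\|v\|$. For all $y$ and $s$,
$$\|\phi(y)-\phi(y_0)-sw\|^2\le\|y-y_0-sv\|^2 .$$
The terms in $s^2$ cancel, so $w^{\mathrm T}(\phi(y)-\phi(y_0))=v^{\mathrm T}(y-y_0)$. Hence every $J\in\mathcal J(\phi)$ satisfies $w^{\mathrm T}J=v^{\mathrm T}$, and
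$$\|Jv-w\|^2=2\|v\|^2-2w^{\mathrm T}Jv=0 .$$

(b) The map $\phi$ preserves the distance between any two points of a cell. Being nonexpansive, it is affine on the segment joining them. The cell is thus convex. It is also a finite union of polyhedra, so it is a polyhedron. Its lineality space is contained in $U(\phi)$ by (a), and contains $U(\phi)$ by (P2).

(c) By (b), a cell containing $y$ has interior points arbitrarily close to $y$. Together with (P1), this gives the first assertion. The cells of $\phi_y$ are the tangent cones at $y$ of the cells containing $y$. For the given cell, the lineality space of this tangent cone is the direction space of $\sigma$. Now apply (b) to $\phi_y$. ∎

## 3. Main Results

The link between (1) and foldings is the classical fact that reflection in a polyhedron is a piecewise isometry; cf. [11].

**Lemma 3.1.** Assume (RD). For each $d\in\mathbb R^{n_p}$, the map $y\mapsto z(d+y)$ is a generalized folding on $W$.

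*Proof.* Choose a linear map $T:W\to\mathbb R^{n_x}$ with $C_xTy+C_py=0$. For $\nu\in M$ and $y\in W$, the number $\nu^{\mathrm T}C_py=\nabla_xf^{\mathrm T}Ty$ does not depend on $\nu$. Hence a single $\nu$ may be used in Theorem 1.1 for all of $d+W$.

Let the columns of $Z$ form a basis of the null space of the rows of $C_x$ indexed by $\mathcal A^+(\nu)\cup\mathcal H$. By SSOSC, they can be chosen with $Z^{\mathrm T}H_\nu Z=I$. Substitute $\zeta=z(d)+Ty+Zw$ in $QP(\nu;d+y)$. The constraints become $w\in\Omega$, for a nonempty polyhedron $\Omega$ independent of $y$. Up to terms independent of $w$, the objective becomes $\frac12\|w-Ay-a\|^2$ for a fixed matrix $A$ and vector $a$. Thus

$$
z(d+y)=z(d)+Ty+Z\,\Pi_\Omega(Ay+a),
$$

where $\Pi_\Omega$ is the Euclidean projection.

At each point, $\Pi_\Omega$ agrees with the projection onto the affine hull of some face of $\Omega$. Every piece therefore has linear part $J=T+ZQA$, with $Q$ an orthogonal projector. Choose an invertible $R$ with $RZ=\binom{2I}{0}$, and put $S=-RT-\binom A0$. Then

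$$
RJ+S=\begin{pmatrix}(2Q-I)A\\0\end{pmatrix},\qquad (RJ+S)^{\mathrm T}(RJ+S)=A^{\mathrm T}A, \tag{3}
$$

because $2Q-I$ is orthogonal. ∎

**Proposition 3.2.** Let $\phi$ be a piecewise linear generalized folding, and let $V$ be a subspace with $V\cap U(\phi)=\{0\}$. Then at most $2^{-\dim V}|\mathcal J(\phi)|$ members of $\mathcal J(\phi)$ have any given restriction to $V$. Moreover, every generalized folding $\phi$, whether piecewise linear or not, satisfies $|\mathcal J(\phi)|\ge2^{\rho(\phi)}$.

*Proof.* Assume that $\phi$ is a piecewise linear folding on $\mathbb R^q$.

*Step 1: a rigidity statement.* Let $J,J',K$ have orthonormal columns, and let $F,F'$ be complements of $V$. The claim is that

$$
J|_V=J'|_V,\quad K|_F=J|_F,\quad K|_{F'}=J'|_{F'}\quad\Longrightarrow\quad J=J'. \tag{4}
$$

Let $v\in V$. The identity $(Ku)^{\mathrm T}Jv=u^{\mathrm T}v$ holds for $u\in F$. It also holds for $u\in F'$, because $Jv=J'v$. Hence it holds for $u\in F+F'$. If $v\in V\cap(F+F')$, taking $u=v$ gives $\|Kv-Jv\|^2=0$.

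Now write an arbitrary $y$ as $u+v=u'+v'$, with $u\in F$, $u'\in F'$ and $v,v'\in V$. Then $v-v'=u'-u$ lies in $V\cap(F+F')$, so
$$Jy-J'y=K(u-u')+J(v-v')=0 .$$

*Step 2: complementary faces.* Every cell has a face whose span is a complement of $V$. To see this, take a minimal face $\sigma$ of the cell with $\operatorname{span}\sigma+V=\mathbb R^q$. Suppose that $0\ne v\in V\cap\operatorname{span}\sigma$. Since $v\notin U(\phi)$, the cone $\sigma$ differs from its lineality space $U(\phi)$. It therefore has facets, and their spans intersect in $U(\phi)$. Some facet $\tau$ thus has $v\notin\operatorname{span}\tau$. Then $\operatorname{span}\tau+\mathbb Rv=\operatorname{span}\sigma$, which contradicts minimality.

*Step 3: packing.* Let $b_j$ be the least value of $|\mathcal J(\psi)|$ over all piecewise linear foldings $\psi$ with $\rho(\psi)=j$. Let $\mathcal C\subset\mathcal J(\phi)$ be a set of matrices that agree on $V$. For each $J\in\mathcal C$, choose a face $\sigma_J$ of its cell as in Step 2, and a point $y_J$ in the relative interior of $\sigma_J$.

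By Lemma 2.2(c), $\rho(\phi_{y_J})=\dim V$, and every member of $\mathcal J(\phi_{y_J})$ agrees with $J$ on $\operatorname{span}\sigma_J$. By (4), the sets $\mathcal J(\phi_{y_J})$ for $J\in\mathcal C$ are pairwise disjoint. Therefore

$$
|\mathcal C|\;b_{\dim V}\le|\mathcal J(\phi)|. \tag{5}
$$

*Step 4: $b_j\ge2^j$.* Clearly $b_0=1$ and $b_1\ge2$. Suppose that $\rho(\phi)=j\ge1$. Take $y$ in the relative interior of a face of a cell, where the face has dimension $\dim U(\phi)+1$. Then $y\notin U(\phi)$ and $\rho(\phi_y)=j-1$. The members of $\mathcal J(\phi_y)$ agree on $\mathbb Ry$, so (5) with $V=\mathbb Ry$ gives $2b_{j-1}\le|\mathcal J(\phi)|$. Thus $b_j\ge2b_{j-1}$, and (5) proves the first assertion.

For the second assertion, take $y$ in a minimal face of a cell. Lemma 2.2 gives $\rho(\phi_y)=\rho(\phi)$, so $|\mathcal J(\phi)|\ge|\mathcal J(\phi_y)|\ge2^{\rho(\phi)}$. ∎

**Theorem 3.3.** Assume (RD) and $\delta=0$.

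(i) For any $P\in\mathbb R^{n_p\times\ell}$ and $X\in\mathbb R^{n_x\times\ell}$,
$$
\big|\{J\in\partial_{\mathrm L}\tilde x(p^0): JP=X\}\big|\le2^{-r}N,\qquad r:=\dim(U+\operatorname{range}P)-\dim U .
$$

(ii) For any list of directions and any $j\ge1$,
$$
|\mathcal J_j|\le2^{-(\rho_{j-1}-\rho_j)}|\mathcal J_{j-1}| .
$$
If $p_{(j)}\in U_{j-1}$, then $z_{(j+1)}=z_{(j)}$. Otherwise $\rho_j<\rho_{j-1}$, and step $j$ discards at least half of the candidates.

(iii) One has $N\ge2^\rho$. Equality holds if and only if, modulo $U$, there are $\rho$ pairs of rays such that the cells of $z$ are the $2^\rho$ simplicial cones generated by one ray from each pair.

*Proof.* By Lemma 3.1, $z$ is a generalized folding, and hence so is each $z_{(j)}$.

For (i), apply Proposition 3.2 with $V$ a complement of $U\cap\operatorname{range}P$ in $\operatorname{range}P$.

For (ii), (P1) gives $\mathcal J_j\subset\mathcal J_{j-1}$ and $U_{j-1}+\mathbb Rp_{(j)}\subset U_j$. Apply Proposition 3.2 to $z_{(j)}$, with $V$ a complement of $U_{j-1}$ in $U_j$. If $p_{(j)}\in U_{j-1}$, then (P2) gives $z_{(j+1)}=z_{(j)}$.

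The inequality in (iii) is part of Proposition 3.2, and the stated structure clearly gives equality. Conversely, suppose that $N=2^\rho$ with $\rho\ge1$. Restrict $z$ to a complement of $U$ and replace it by a folding $\phi$ with the same cells. These cells are pointed cones. Represent their extreme rays by unit vectors. By Lemma 2.2(c), such a ray $v$ is extreme in every cell containing it, and $U(\phi_v)=\mathbb Rv$. Proposition 3.2 shows that at least $2^{\rho-1}$ cells, and at most half of all cells, contain $v$. So exactly half do.

Consider a cell containing $v$, with matrix $J$, and a facet $\sigma$ of it that does not contain $v$. Take $y$ in the relative interior of $\sigma$. Since $\rho(\phi_y)=1$, there is $K\ne J$ in $\mathcal J(\phi_y)$. Then $\ker(K-J)=\operatorname{span}\sigma$, so the cell of $K$ does not contain $v$. By (4) with $V=\mathbb Rv$, the matrix $K$ determines $J$, and hence $\sigma$. There are thus at most $2^{\rho-1}$ pairs $(J,\sigma)$.

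It follows that each extreme ray of a cell lies on all of its facets but one. The facet functionals of a pointed cone define an injective linear map, and here this map sends the extreme rays to distinct coordinate half-axes. Hence every cell is simplicial.

Next, some ray $v'$ shares no cell with $v$. Otherwise $\phi(v)^{\mathrm T}\phi(u)=v^{\mathrm T}u$ for every ray $u$. By linearity on a cell containing $-v$, the same identity holds for $u=-v$. This gives $\phi(-v)=-\phi(v)$, contrary to Lemma 2.2(a).

The cells containing $v'$ are then exactly those not containing $v$. These cells determine $U(\phi_{v'})=\mathbb Rv'$, and hence determine $v'$, since they are pointed. The rays are therefore paired, and each cell contains one ray from each pair. Since the cells are simplicial, there are $\rho$ pairs. Since there are $2^\rho$ cells, all choices occur. ∎

When the multiplier is unique, $\rho$ can be computed by linear algebra. Write $M=\{\nu\}$ and $\mathcal A^0=\mathcal A^0(\nu)$. Deleting the inequalities from (2) leaves an equality-constrained QP, whose solution is a linear function $Dd$ of $d$. Let $B$ consist of the rows of $C_xD+C_p$ indexed by $\mathcal A^0$.

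**Lemma 3.4.** Assume (RD) and $M=\{\nu\}$. For $d\in\mathbb R^{n_p}$, the following are equivalent:

(a) $Bd=0$;

(b) $d\in U$;

(c) $z(-d)=-z(d)$;

(d) at the solution of $QP(\nu;d)$, every inequality is tight and has multiplier zero.

Consequently, $\rho=\operatorname{rank}B$ and $\rho(z|_W)=\rho-\delta$.

*Proof.* Suppose (a) holds. Take a KKT pair of $QP(\nu;y)$, and add $s$ times the KKT pair of the equality-constrained QP at $d$. The slacks and multipliers of the inequalities do not change, so the sum is a KKT pair of $QP(\nu;y+sd)$. By SSOSC, the KKT conditions are sufficient for optimality. Hence $z(y+sd)=z(y)+sDd$, and (b) follows from (P2). The same fact shows that (b) implies (c).

Suppose (c) holds. Feasibility at $d$ and at $-d$ makes every inequality tight. Let $\xi^\pm$ be multipliers of $QP(\nu;\pm d)$. Adding the two stationarity equations gives $C_x^{\mathrm T}(\xi^++\xi^-)=0$. Thus $\nu+\varepsilon(\xi^++\xi^-)\in M$ for small $\varepsilon>0$, which forces $\xi^++\xi^-=0$. The components of $\xi^\pm$ in $\mathcal A^0$ are nonnegative, so they vanish. This is (d).

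If (d) holds, then $z(d)=Dd$ and $C_xDd+C_pd=0$. This gives (a), and also shows that $U\subset W$. Finally, $U\subset U(z|_W)$ by (P2), and every $d\in U(z|_W)$ satisfies (c). Hence $U(z|_W)=U=\ker B$. ∎

**Corollary 3.5.** Assume LICQ and SSOSC.

(i) In any run of Algorithm 1 of [1], a QP that changes the index sets discards at least half of the candidates, and any other QP discards none. The index sets change at most $\operatorname{rank}B\le\log_2N$ times.

(ii) For any $P$ and $X$, at most $2^{-\operatorname{rank}(BP)}N$ L-derivatives $J$ satisfy $JP=X$.

(iii) Every element of $\partial_{\mathrm B}\tilde x(p^0)$ is a vertex of the Clarke Jacobian $\operatorname{conv}\partial_{\mathrm B}\tilde x(p^0)$. This polytope therefore has at least $2^{\operatorname{rank}B}$ vertices.

*Proof.* Regard $QP_{(j)}$ as a parametric NLP at $(d,\zeta)=(0,0)$. It satisfies LICQ and SSOSC, its multiplier is zero, and it is its own auxiliary program (2). By Lemma 3.4, the index sets are unchanged at step $j$ exactly when $p_{(j)}\in U_{j-1}$. Parts (i) and (ii) now follow from Theorem 3.3 and $U=\ker B$.

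For (iii), let $\mathcal A^+(\nu)\subset\mathcal I\subset\mathcal A$. Impose the constraints in $\mathcal I\cup\mathcal H$ as equalities and delete the others. By LICQ, SSOSC and the implicit function theorem, the resulting KKT system has a $C^1$ solution branch with primal part $x_{\mathcal I}$. The map $\tilde x$ is a continuous selection of these branches. Hence each element $J$ of $\partial_{\mathrm B}\tilde x(p^0)$ is the Jacobian at $p^0$ of some $x_{\mathcal I}$ [3].

That Jacobian is the solution operator of (2) after the same modification of the constraints. In the proof of Lemma 3.1 with $d=0$, the modification replaces $\Omega$ by a subspace and leaves $T$, $Z$ and $A$ unchanged. So (3) holds for every such $J$, with the same $R$ and $S$. The injective affine map $J\mapsto RJ+S$ thus sends $\partial_{\mathrm B}\tilde x(p^0)$ into a sphere for the Frobenius norm. No point of a sphere is a convex combination of other points of it. ∎

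**Remark 3.6.** The lower bounds on $N$ pass to the B-subdifferential, but the halving law does not. Minimize $\frac12\|x\|^2$ subject to
$$x_1\ge p_1,\qquad x_2\ge p_2,\qquad x_3\ge p_1-\max(0,p_2)^3 .$$
At the origin, LICQ and SSOSC hold and $U=\{0\}$. There are four L-derivatives, and the cusp $0<p_1<p_2^3$ contributes a fifth element to $\partial_{\mathrm B}\tilde x(0)$. Three of these five matrices have second column $(0,1,0)^{\mathrm T}$.

When $\delta>0$, Lemma 3.1 supplies a folding only on each translate of $W$. The next proof follows the vertices of these foldings as the translate moves.

**Theorem 3.7.** Assume (RD), and put $k:=\rho(z|_W)$.

(i) One has $N\ge(\rho-k+2)\,2^{k-1}$.

(ii) If the multiplier is unique, then $N\ge(\delta+2)\,2^{\rho-\delta-1}$.

(iii) If $\delta=1$, then $N\ge2^{(\rho-1)/2}$, whether or not the multiplier is unique.

*Proof.* Part (ii) follows from (i) and Lemma 3.4. For $k=0$, part (i) follows from (P4), so let $k\ge1$.

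Let $Y$ be a complement of $U(z|_W)$ in $W$. Choose coordinates $d=(y,t)\in\mathbb R^k\times\mathbb R^m$ in which $Y=\mathbb R^k\times\{0\}$. Call a piecewise linear map $\phi$ on $\mathbb R^k\times\mathbb R^m$ *admissible* if every slice $\phi(\cdot,t)$ is a generalized folding and $U(\phi|_Y)=\{0\}$. Lemmas 3.1 and 2.2(a) show that $z$ is admissible.

Call $d=(y,t)$ a *vertex* of an admissible map $\phi$ if $U(\phi_d|_Y)=\{0\}$. By Lemma 2.2(c), this means that $y$ is a vertex of one cell of $\phi(\cdot,t)$, or equivalently of every cell containing $y$.

*Step 1: vertices exist, are connected within a slice, and persist.* Let $\phi$ be admissible. Suppose that a cell of $\phi(\cdot,t)$ contains a line $y+\mathbb Rv$. Dividing $\phi(y\pm sv,t)$ by $s$ and letting $s\to\infty$ gives $\phi(-v,0)=-\phi(v,0)$. By Lemma 2.2(a), $v=0$.

Each cell is thus a pointed polyhedron. It has a vertex, and its vertices are connected by its bounded edges. If two cells of a slice meet, their intersection has an extreme point $y$. For $d=(y,t)$, Lemma 2.2(c) shows that both cells contain $y\pm\varepsilon v$ for every $v\in U(\phi_d|_Y)$ and small $\varepsilon$. Hence $y$ is a vertex of both cells. The cells are finitely many closed sets covering $\mathbb R^k$, so any two vertices of a slice are joined by a chain of edges.

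Now let $d=(y,t)$ be a vertex of $z$, and let $s\in\mathbb R^m$. All pieces of $z_d(\cdot,s)$ occur within a bounded set. By (P1) and homogeneity,
$$\mathcal J(z_d(\cdot,s))\subset\mathcal J(z(\cdot,t+\varepsilon s))\quad\text{for small }\varepsilon>0 .$$
Thus $z_d$ is admissible, and it has a vertex $e$ in the slice over $s$. For small $\varepsilon>0$ one has $z_{d+\varepsilon e}=(z_d)_e$. So $d+\varepsilon e$ is a vertex of $z$ over $t+\varepsilon s$, and it tends to $d$ as $\varepsilon\to0$.

*Step 2: subspaces attached to points.* Define

$$
E_d:=\bigcap_{J\in\mathcal J(z_d)}\operatorname{graph}J .
$$

Then $\dim E_d=\dim U(z_d)$. By (P1),

$$
E_d\subset E_{d'}\quad\text{for }d'\text{ near }d. \tag{6}
$$

Fix a central arrangement on whose chambers $z$ is linear. Let $\mathcal T$ be the finite family of subspaces of $\mathbb R^m$ obtained by projecting the spans of its faces. By (P1), for $d=(y,t)$ the projection of $U(z_d)$ contains a member of $\mathcal T$ through $t$.

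Call $t$ *regular* if it lies in no proper subspace belonging to $\mathcal T$. For regular $t$, it follows that $U(z_d)+Y=\mathbb R^{n_p}$. Moreover, $z_d(u+v)=z_d(u)+z_d(v)$ for $u\in U(z_d)$ and $v\in Y$. Hence (P2) gives $U(z_d)\cap Y=U(z_d|_Y)$. If $y$ lies in the relative interior of a face $\sigma$ of a cell of $z(\cdot,t)$, Lemma 2.2(c) now yields

$$
\dim E_d=m+\dim\sigma. \tag{7}
$$

By (6) and (7), $E_d$ is locally constant on the relative interior of $\sigma$, and hence constant there. By (6), this constant subspace contains $E_{d'}$ for every vertex $d'$ of $\sigma\times\{t\}$.

*Step 3: connectivity.* Let $\mathcal E$ be the finite set of subspaces $E_d$, where $d$ ranges over the vertices lying over regular points. Each has dimension $m$. Call two of them *adjacent* if their intersection has dimension at least $m-1$. The claim is that $\mathcal E$ is connected.

For regular $t$, the subspaces at the two ends of an edge lie in a common subspace of dimension $m+1$, so they are adjacent. By Step 1, all vertices over $t$ therefore give members of one component of $\mathcal E$. Denote this component by $\mathcal K(t)$.

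Let $t_0,t_1$ be regular. Choose $t_*$ outside the proper subspaces $F+\mathbb Rt_i$, where $i\in\{0,1\}$ and $F\in\mathcal T$ has codimension at least two. The polygonal path $t_0,t_*,t_1$ avoids every such $F$. Each of its segments has a regular endpoint, so the path has only finitely many nonregular points.

Take any $t$ on the path, and a vertex $d$ over $t$. By Step 2, $\dim E_d\ge m-1$. By Step 1 and (6), each sufficiently close point $t'$ of the path carries a vertex $d'$ with $E_{d'}\supset E_d$. Members of $\mathcal E$ containing $E_d$ are adjacent to one another. Hence $\mathcal K(t')$ is the same for all regular $t'$ on the path near $t$. Since the path is connected, $\mathcal K(t_0)=\mathcal K(t_1)$. This proves the claim.

*Step 4: counting.* Each $J\in\mathcal J(z)$ agrees with $z$ near some point $d=(y,t)$ with $t$ regular. Then $E_d=\operatorname{graph}J$, and $y$ is interior to a cell of $z(\cdot,t)$. By Step 2, $\operatorname{graph}J$ contains a member of $\mathcal E$. Therefore

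$$
\dim\bigcap_{E\in\mathcal E}E\ \le\ n_p-\rho\ =\ m-(\rho-k).
$$

List $\mathcal E$ as $E_{d_1},E_{d_2},\dots$, where the $d_i$ are vertices over regular points and each member after the first is adjacent to an earlier one. Put $F_i:=E_{d_1}\cap\dots\cap E_{d_i}$. Then $\dim F_1=m$, and adjacency gives $\dim F_i\ge\dim F_{i-1}-1$. So $F_i\ne F_{i-1}$ for at least $\rho-k$ indices $i\ge2$.

By Proposition 3.2 and (P3), $|\mathcal J(z_{d_1})|\ge2^k$. At an index with $F_i\ne F_{i-1}$, choose $(v,w)\in F_{i-1}\setminus E_{d_i}$. Every matrix $J$ in $\mathcal J(z_{d_1})\cup\dots\cup\mathcal J(z_{d_{i-1}})$ satisfies $Jv=w$. Write $v=u+v'$ with $u\in U(z_{d_i})$ and $v'\in Y$. For $J\in\mathcal J(z_{d_i})$, the equation $Jv=w$ reads

$$
Jv'=w-z_{d_i}(u). \tag{8}
$$

If $v'=0$, then no member of $\mathcal J(z_{d_i})$ satisfies (8), because $(v,w)\notin E_{d_i}$. If $v'\ne0$, then Proposition 3.2 shows that at least half of the members of $\mathcal J(z_{d_i}|_Y)$ violate (8). That set has at least $2^k$ members, and by (P3) each is the restriction of a member of $\mathcal J(z_{d_i})$.

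In both cases, $\mathcal J(z_{d_i})$ contains at least $2^{k-1}$ matrices not counted before. Thus $N\ge2^k+(\rho-k)2^{k-1}$, which is (i).

*Proof of (iii).* Write $\mathbb R^{n_p}=W\oplus\mathbb Re$, and put $\phi_\pm(y):=z(\pm e+y)$ for $y\in W$. By homogeneity, every $J\in\mathcal J(z)$ restricts on $W$ to a member of $\mathcal J(\phi_+)\cup\mathcal J(\phi_-)$.

Let $v\in U(\phi_+)\cap U(\phi_-)$. By (P2), the members of $\mathcal J(\phi_\pm)$ send $v$ to $\lim_{s\to\infty}\phi_\pm(sv)/s=z(v)$. Hence $v\in U$, and
$$\rho\le1+\rho(\phi_+)+\rho(\phi_-).$$
Both $\phi_+$ and $\phi_-$ are generalized foldings by Lemma 3.1. Proposition 3.2 and (P3) give $N\ge2^{\rho(\phi_\pm)}$ for each sign, and (iii) follows. ∎

**Example 3.8.** For $1\le k\le\rho$, consider

$$
\min_{x\in\mathbb R^k}\ \tfrac12\|x\|^2\quad\text{s.t.}\quad x_i\le p_i\ \ (1\le i<k),\qquad x_k\le p_l\ \ (k\le l\le\rho).
$$

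At the origin, (RD) holds, the only multiplier is zero, and $\delta=\rho-k$. The solution is $\tilde x_i=\min(0,p_i)$ for $i<k$, and $\tilde x_k=\min(0,p_k,\dots,p_\rho)$. Thus $U=\{0\}$ and
$$N=(\rho-k+2)\,2^{k-1}.$$

Theorem 3.7(i) is therefore sharp for all $1\le k\le\rho$, and Theorem 3.7(ii) is sharp for all $0\le\delta<\rho$. For $k=1$ and $\rho=2$, the direction $(1,0)$ retains two of the three candidates. So the halving law can fail already for $\delta=1$.

**Example 3.9.** Uniqueness of the multiplier cannot be dropped from Theorem 3.7(ii). The two programs below have parameters $(y,t)$, variables $(x_0,x)$, and objective
$$x_0+\tfrac12\|x-y\|^2 .$$

Their constraints are affine and satisfy MFCQ at the origin. Stationarity in $x_0$ forces some constraint involving $x_0$ to have a positive multiplier, which gives SSOSC for every multiplier. Hence (RD) holds.

In both programs, raising $x_0$ by $\varepsilon$ above its least feasible value moves the feasible set for $x$ by $O(\varepsilon)$ in Hausdorff distance. These sets contain zero, so the quadratic term falls by at most $O(\|y\|\varepsilon)$. For small $y$, the solution therefore takes the least feasible $x_0$, and projects $y$ onto the corresponding set.

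(a) Let $n\ge1$, $x\in\mathbb R^{2n}$ and $t\in\mathbb R$, with constraints

$$
x\ge0,\qquad \sum_{i\le n}x_i-t\le x_0,\qquad \sum_{i>n}x_i+t\le x_0 .
$$

Here $W=\{t=0\}$, so $\delta=1$, and $\tilde x_0=|t|$. For each sign of $t$, one block of $\tilde x$ vanishes. The other block is the projection onto an $n$-simplex, which gives one piece for each of its $2^{n+1}-1$ nonempty faces. All pieces agree only at $(y,t)=0$. Hence $\rho=2n+1$ and
$$N=2^{n+2}-2<4\cdot2^{(\rho-1)/2}.$$

(b) Let $n\ge3$, $x\in\mathbb R^n$ and $t\in\mathbb R^2$. Let $a_1,\dots,a_n$ be the vertices, in cyclic order, of a regular polygon centered at zero. Impose

$$
a_l^{\mathrm T}t+x_i\le x_0,\qquad a_l^{\mathrm T}t-x_i\le x_0\qquad(1\le i,l\le n,\ \ i\ne l).
$$

Again $W=\{t=0\}$, so $\delta=2$. Suppose that $a_i^{\mathrm T}t$ is the unique largest of the numbers $a_l^{\mathrm T}t$. Then $\tilde x_0=a_i^{\mathrm T}t$, and $\tilde x_l=0$ for $l\notin\{0,i\}$. The component $\tilde x_i$ is the projection of $y_i$ onto $[-\beta,\beta]$, where
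$$\beta=\min\{(a_i-a_{i-1})^{\mathrm T}t,\ (a_i-a_{i+1})^{\mathrm T}t\}.$$
This gives five pieces for each $i$, and all pieces agree only at zero. Hence $\rho=n+2$ and $N=5n=5\rho-10$.

## 4. Conclusions

Under LICQ and SSOSC, the sequence of quadratic programs in [1] narrows the lexicographic subdifferential at least as fast as bisection, counting only the programs that change the index sets. As a result, the Clarke Jacobian of the primal solution has at least $2^{\operatorname{rank}B}$ vertices, where $B$ is obtained from one linear KKT system. Any method that lists these vertices has output exponential in $\operatorname{rank}B$ on every instance.

Under the assumptions of Ralph and Dempe, the count remains exponential in $\rho$ for each fixed $\delta$ if the multiplier is unique. Without uniqueness, it remains exponential for $\delta\le1$ and can be linear for $\delta=2$. The exact minimum for $\delta=1$ or $\delta=2$ with nonunique multipliers is not determined here.
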